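# Estimating Average Treatment Effects Without Moment Conditions on the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Average Treatment Effect (ATE) is often estimated by fitting a regression in each arm of a trial and comparing the fits at the pooled covariate mean. Random-X theory for this estimator assumes that the covariates have finite variance. We determine what happens without that assumption. The estimator is root-$N$ consistent for all responses of finite variance if and only if the covariate distribution lies in the matrix Feller class. The same condition is necessary and sufficient for the usual normal limit, for a standard normal $t$-statistic, and for consistency of the paired bootstrap. Cauchy covariates qualify, while some covariates with all moments below the second do not. Outside the class, the random-X standard error limits the damage. With one covariate and equal arms, the nominal 95% interval has limiting coverage of at least 88% for every covariate distribution, whereas the coverage of the sandwich interval can fall to one half or less. In any fixed dimension, the worst error rate is within a constant multiple of the nominal rate if the larger arm holds less than $e^{-1/2}\approx 61\%$ of the subjects, and is not if it holds more.

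## 1 Introduction

A randomized trial is usually summarized by its average treatment effect, $\tau=\mathbb E[T]-\mathbb E[C]$, where $T$ and $C$ are the responses under treatment and control. Inference from the difference in means requires only that the responses have finite variance. Pitkin et al. (2013) study a more precise estimator, obtained by fitting least squares in each arm and evaluating both fits at the mean of all covariates. They treat the covariates as random, allow nonlinear response surfaces, and show that the estimator is asymptotically never worse than the difference in means. Of the covariates they ask only full rank and the existence of moments.

That last requirement deserves attention. The investigator is free to ignore a covariate, so one might expect its tails to be irrelevant to an estimator that is never worse. Covariates such as prior earnings or spending are also often heavy tailed. We ask: *for which covariate distributions do the guarantees hold, and what remains of them for the others?*

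Earlier work gives sufficient conditions of two kinds. Fixed-population analyses require that no subject have appreciable leverage, and random-X analyses require second moments. Sections 2 and 3 review them. To our knowledge, no necessary and sufficient condition has been given.

The answer depends on a few *stranded* subjects, whose covariates lie far outside the range of the opposite arm. The regression from that arm must extrapolate to reach them. In Section 4 we show, for every covariate distribution, that these extrapolations are the only departure from the classical expansion. They are negligible for all responses exactly under a condition of Feller's. When they are not negligible, their squares appear in the term that Pitkin et al. include in the standard error to account for random covariates. The $t$-statistic is therefore self-normalized, and its worst behavior can be bounded. Proofs are collected in Section 6.

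## 2 Neyman framework

When the subjects are held fixed, only the assignment is random. Freedman (2008) showed that adjustment with a common slope can then lose precision, and Lin (2013) showed that separate slopes cannot do so asymptotically. Lin assumes bounded fourth moments. Lei and Ding (2021) allow a growing number of covariates, provided that the largest leverage tends to zero. That condition already fails for a sample of one Cauchy covariate.

Lu, Yang and Wang (2023) avoid conditions on the covariates by changing the estimator: they use the pooled covariance matrix in both arms and add a bias correction. Chen, Kiesel and Woody (2026) give coverage floors for Wald intervals when a few units dominate the variation of the *outcomes*. Here the outcomes have finite variance, the estimator is left unchanged, and the difficulty is created by the adjustment itself.

## 3 Random X with moments

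Let $(X_i,T_i,C_i)$, $i\le N$, be independent copies of $(X,T,C)$, with $X\in\mathbb R^p$. A uniformly random set $\mathcal T$ of $n_T$ subjects is treated, and the remaining $n_C$ form the control arm $\mathcal C$. Let $\hat m_T,\hat m_C$ be the affine functions fitted by least squares in the two arms, with slopes $\hat\beta_T,\hat\beta_C$, and put $\hat\delta=\hat m_T-\hat m_C$. The estimator and standard error of Pitkin et al. are

$$
\hat\tau=\frac1N\sum_{i=1}^N\hat\delta(X_i),\qquad
\widehat{SE}^2=\frac{MSE_T}{n_T}+\frac{MSE_C}{n_C}+\frac1N(\hat\beta_T-\hat\beta_C)'\hat\Sigma_X(\hat\beta_T-\hat\beta_C).
\tag{1}
$$

Here $\hat\Sigma_X$ is the covariance matrix of all $N$ covariate vectors, so the quadratic form is the empirical variance of the $\hat\delta(X_i)$. Write $t_N=(\hat\tau-\tau)/\widehat{SE}$.

The efficiency of $\hat\tau$ was also studied by Yang and Tsiatis (2001) and Tsiatis et al. (2008), and a correction like the third term of (1) appears in Imbens and Wooldridge (2009). The weakest hypothesis on the covariates in the random-X limit theorems known to us is finite variance (Negi and Wooldridge 2021; Ye et al. 2023; Zhang, Brown and Cai 2019). Kelley and Wager (2026) obtain second-order comparisons under twelve moments. In their simulations the third term partly offsets the understatement of variance by the sandwich formula, which is in keeping with Section 4.4 below.

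## 4 Random X without moments

We assume only the following.

1. The responses $T$ and $C$ have finite variance.
2. The distribution $P$ of $X$ is not concentrated on an affine hyperplane.
3. The joint distribution is fixed, and $n_T/N\to\pi\in(0,1)$ as $N\to\infty$.

Let $\vec X=(1,X')'$ and $M_T=\sum_{\mathcal T}\vec X_i\vec X_i'$, and define $M_C$ similarly. The matrix $\mathbb E[\vec X\vec X';|X|\le R]$ is positive definite for large $R$. Hence, for some $c_0>0$,

$$
M_T\succeq c_0NI\quad\text{and}\quad M_C\succeq c_0NI\quad\text{with probability tending to one.}
\tag{2}
$$

If either matrix is singular, we fit intercepts only and set the leverages defined below to zero.

### 4.1 ATE definition through regression

The usual formula for the population slopes may no longer make sense. Let $\mathcal A$ be the space of affine functions on $\mathbb R^p$, and let $\mathcal A_2$ be the subspace of those $g$ with $\mathbb E\,g(X)^2<\infty$. Its codimension $q\le p$ counts the directions of infinite variance.

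Let $m_T(X)$ and $m_C(X)$ be the $L^2$ projections of $T$ and $C$ on $\mathcal A_2$, with residuals $r_T$ and $r_C$. Put $\delta=m_T-m_C$. Constants belong to $\mathcal A_2$, so $\tau=\mathbb E\,\delta(X)$. With $\bar r_T,\bar r_C$ the mean residuals in the respective arms, the central limit theorem gives

$$
S_N:=\sqrt N\Big\{\bar r_T-\bar r_C+\frac1N\sum_i\delta(X_i)-\tau\Big\}\Rightarrow \mathcal N(0,V),
\qquad
V=\frac{\mathbb E r_T^2}{\pi}+\frac{\mathbb E r_C^2}{1-\pi}+\operatorname{Var}\delta(X).
$$

The limiting variance of the difference in means is

$$
V_{\rm diff}=V+\frac{\operatorname{Var}\{(1-\pi)m_T(X)+\pi m_C(X)\}}{\pi(1-\pi)}\ \ge\ V .
$$

This is the comparison of Pitkin et al., applied to the combinations of covariates that have finite variance.

### 4.2 ATE estimation

Define the *cross leverage* of a control subject $j$ by

$$
\ell_j=\vec X_j'M_T^{-1}\vec X_j=\sup\Big\{g(X_j)^2:\ g\in\mathcal A,\ \sum_{i\in\mathcal T}g(X_i)^2\le1\Big\}.
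$$

For a treated subject use $M_C$ instead. Call subject $j$ *stranded* if $\ell_j>1$. Let $\mathcal E$ be the set of stranded subjects, and put $a_j=\hat\delta(X_j)/\sqrt N$. All of these quantities are observed.

**Theorem 4.1.** *For every covariate distribution, $\mathbb E|\mathcal E|$ is bounded in $N$, and*

$$
\sqrt N(\hat\tau-\tau)=S_N+\sum_{j\in\mathcal E}a_j+o_P(1),
\tag{3}
$$

$$
N\,\widehat{SE}^2=V+\sum_{j\in\mathcal E}a_j^2+o_P\Big(1+\sum_{j\in\mathcal E}a_j^2\Big),
\tag{4}
$$

$$
\max_{j\le N}\frac{|a_j|}{1+\sqrt{\ell_j}}=o_P(1).
\tag{5}
$$

By (5), a subject can disturb the limit only if its cross leverage is unbounded. High leverage within its own arm does no harm.

### 4.3 Relative performance of ATE estimators

The condition that keeps cross leverages bounded is

$$
\limsup_{r\to\infty}\ \sup_{|\theta|=1}\ 
\frac{r^2\,\mathbb P(|\theta'X|>r)}{\mathbb E\big[(\theta'X)^2;\ |\theta'X|\le r\big]}<\infty .
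\tag{F}
$$

It is due to Feller (1967) for $p=1$, and to Griffin (1986) in general, in the study of stochastic compactness of normalized sums. The distributions satisfying it form the matrix Feller class; see also Maller and Mason (2018). We use only the definition.

**Theorem 4.2.** *The following properties of $P$ are equivalent. In (c)–(f), the responses range over all joint distributions with covariate marginal $P$ and finite response variances.*

*(a) $P$ satisfies (F).*

*(b) $\max_j\ell_j=O_P(1)$.*

*(c) For all responses, $\sqrt N(\hat\tau-\tau)\Rightarrow\mathcal N(0,V)$ and $N\widehat{SE}^2\to V$ in probability.*

*(d) For all responses, $\sqrt N(\hat\tau-\tau)=O_P(1)$.*

*(e) For all responses with $V>0$, $t_N\Rightarrow\mathcal N(0,1)$.*

*(f) For all responses, the conditional distribution of $\sqrt N(\hat\tau^*-\hat\tau)$ under the paired bootstrap within arms converges weakly to $\mathcal N(0,V)$, in probability.*

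There is thus no intermediate case. Under (F), adjustment is asymptotically never worse than the difference in means. Without (F), it loses the root-$N$ rate for some response. The proof shows that it does so for $T=f(X)$, $C=0$, and every $f\in L^2(P)$ outside a set of first category.

Finite variance implies (F), since the numerator then tends to zero uniformly and the denominator stays away from zero. So does multivariate regular variation of any positive index, if the limiting angular measure spans $\mathbb R^p$. In that case the numerator is at most $r^2\mathbb P(|X|>r)$, and the denominator is at least $\theta'\mathbb E[XX';r/2<|X|\le r]\theta$. This matrix, divided by $r^2\mathbb P(|X|>r)$, has a positive definite limit.

Pareto, Cauchy and multivariate $t$ covariates are therefore harmless. Even the bootstrap works for them, although it can fail for the covariate means from which $\hat\tau$ is computed (Athreya 1987). In the other direction, Section 4.6 shows that no moment of order below two implies (F).

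### 4.4 Coverage for arbitrary covariates

Suppose that $V>0$, and put $G_N=S_N/\sqrt V$. Theorem 4.1 and the Cauchy–Schwarz inequality give

$$
t_N=\frac{\sqrt V\,G_N+\sum_{\mathcal E}a_j}{\big(V+\sum_{\mathcal E}a_j^2\big)^{1/2}}+o_P(1),
\qquad
t_N^2\le G_N^2+|\mathcal E|+o_P(1).
\tag{6}
$$

Each stranded subject adds at most one to this bound, however large its extrapolation. The mechanism is the self-normalization familiar from Student's statistic (Efron 1969; Logan et al. 1973). Here it is supplied entirely by the third term of (1).

Let $G$ be standard normal, and define $z$ by $\mathbb P(|G|>z)=\alpha$. The limiting error rate of the interval $\hat\tau\pm z\widehat{SE}$ is

$$
\operatorname{err}(\alpha)=\limsup_{N\to\infty}\mathbb P(|t_N|>z).
$$

For given $p\ge1$ and $\pi$, let $\operatorname{err}^*(\alpha)$ be its supremum over all joint distributions with $V>0$. Write $\bar\pi=\max(\pi,1-\pi)$.

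**Theorem 4.3.**

*(i) Let $B_1$ and $B_2$ count the failures before the $q$th success in Bernoulli trials with success probabilities $\pi$ and $1-\pi$, with $G,B_1,B_2$ independent. Then*

$$
\operatorname{err}(\alpha)\le\mathbb P(G^2+q+B_1+B_2>z^2).
$$

*(ii) The worst error rate satisfies*

$$
\lim_{\alpha\to0}\frac{\log\operatorname{err}^*(\alpha)}{\log\alpha}=\min\{1,\ 2\log(1/\bar\pi)\}.
$$

*The ratio $\operatorname{err}^*(\alpha)/\alpha$ is bounded if $\bar\pi<e^{-1/2}$ and unbounded if $\bar\pi>e^{-1/2}$.*

*(iii) If $q=1$, then*

$$
\operatorname{err}(\alpha)\le\alpha+\sup_{\lambda>0}\ \frac1{e^\lambda-1}\sum_{k\ge1}\frac{\lambda^k\{\pi^k+(1-\pi)^k\}}{k!}\,\mathbb P(z^2-k<G^2\le z^2).
$$

By (ii), a 3:2 allocation keeps the worst error rate of order $\alpha$, while a 2:1 allocation gives roughly $\alpha^{0.81}$.

For equal arms and $\alpha=0.05$, the probabilities in (iii) are $0.0419$, $0.1248$ and $0.3090$ for $k=1,2,3$, and $0.95$ for $k\ge4$. The supremum evaluates to about $0.069$, near $\lambda=3$. Limiting coverage is therefore at least 88% when one covariate is arbitrary and any others have finite variance.

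### 4.5 An alternative estimator

Because the stranded subjects can be identified, the full guarantee is easy to restore. Keep both regressions as fitted. Let $\tilde\tau$ be the mean of $\hat\delta(X_j)$ over $j\notin\mathcal E$, and define $\widetilde{SE}$ by (1), with $\hat\Sigma_X$ computed from those same subjects.

**Corollary 4.4.** *For every covariate distribution, $\sqrt N(\tilde\tau-\tau)\Rightarrow\mathcal N(0,V)$ and $N\widetilde{SE}^2\to V$ in probability. If $X$ has finite variance, then $\tilde\tau=\hat\tau$ with probability tending to one.*

This resembles trimming for overlap in observational studies (Crump et al. 2009). Only $O_P(1)$ subjects are set aside here, and the target remains $\tau$.

### 4.6 Illustration on a constructed population

For $m\ge1$ put $\rho_m=2^{-4^m}$, $v_m=2^{3^m}$ and $x_m=(v_m/\rho_m)^{1/2}$. Let $\xi$ equal $x_m$ with probability $\rho_m$, and zero otherwise. Then $\mathbb E\xi^s=\sum_m\rho_m^{1-s/2}v_m^{s/2}$ is finite for every $0<s<2$.

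Let $X$ be $\xi$ times one of the $p$ coordinate vectors, chosen uniformly and independently. The responses are binary: $T=\mathbf 1\{\xi>0\}$ and $C=\gamma T$, where $\gamma\in\{0,1\}$. When $\gamma=1$ the treatment affects nobody.

Let $Y_k,Y_k'$, $k\le p$, be independent Poisson variables with means $\lambda\pi/p$ and $\lambda(1-\pi)/p$, independent of $G$. Put

$$
K_T=\sum_kY_k\mathbf 1\{Y_k'=0\},\qquad K_C=\sum_kY_k'\mathbf 1\{Y_k=0\}.
$$

**Proposition 4.5.** *Fix $\lambda>0$ and let $m\to\infty$, with $N=\lceil\lambda/\rho_m\rceil$. Then $\sqrt N(\hat\tau-\tau)$ is not tight, and*

$$
t_N\Rightarrow
\begin{cases}
(K_C-\gamma K_T)/\sqrt{K_C+\gamma K_T}&\text{if }K_C+\gamma K_T>0,\\
G&\text{otherwise.}
\end{cases}
$$

*If $p=\gamma=1$, the statistic studentized by the Huber–White sandwich standard error diverges in absolute value on events of limiting probability $\mathbb P(K_C+K_T>0)$.*

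Take $p=\gamma=1$ and equal arms. With $\lambda=5$, the nominal 95% interval based on (1) has limiting error rate

$$
2e^{-2.5}\,\mathbb P\{\text{Poisson}(2.5)\ge4\}+0.05\,\{1-2e^{-2.5}(1-e^{-2.5})\}\approx0.082 .
$$

The worst error rate for one covariate thus lies between 8.2% and 12%.

With $\lambda=2\log2$, the sandwich interval misses with limiting probability at least one half, whatever critical value is used. The two arms have identical response surfaces here, which is a case where finite-variance theory says that the third term of (1) can be dropped.

Finally, with $\gamma=0$ and $\lambda=p$, the limit of $t_N^2$ is $K_C$, and $K_C/p\to(1-\pi)e^{-\pi}$ as $p$ grows. A critical value valid for all covariates must therefore be of order $\sqrt p$, which is the order that Theorem 4.3(i) provides.

## 5 Conclusion

The guarantees for the regression estimator hold for all responses exactly on the matrix Feller class. Outside it, a bounded number of extrapolations can destroy the root-$N$ rate. The random-X standard error grows with those extrapolations, so the interval keeps much of its coverage, and omitting the stranded subjects from the pooled mean restores all of it.

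These results concern a fixed distribution in fixed dimension, and we do not claim uniform convergence over distributions. We have not determined the exact worst error rate at a given $\alpha$, or whether $\operatorname{err}^*(\alpha)/\alpha$ is bounded at $\bar\pi=e^{-1/2}$.

## 6 Technical appendix

We work on the event (2). We repeatedly use the fact that the maximum of $N$ copies of a square-integrable variable is $o_P(\sqrt N)$. Write $e_T=\hat m_T-m_T$ and $e_C=\hat m_C-m_C$. These are the least squares fits of $r_T$ and $r_C$ in their own arms.

### Five lemmas

The first is a standard exchangeability argument; see, for example, Mourtada (2022).

**Lemma 6.1.** $\mathbb E\sum_j\min(\ell_j,1)\le2(p+1)(n_C/n_T+n_T/n_C)$.

*Proof.* Add a control subject $j$ to the treated arm. When $M_T$ is invertible, its hat value in the enlarged sample is $u/(1+u)$, where $u=\vec X_j'M_T^{-1}\vec X_j$. In all cases the hat value is thus at least $\min(\ell_j,1)/2$. The $n_T+1$ hat values are exchangeable and sum to at most $p+1$. Sum over $j$, and then exchange the arms. ∎

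**Lemma 6.2.** *$\sum_{\mathcal T}e_T(X_i)^2=o_P(N)$, and the coefficients of $e_T$ are $o_P(1)$. The same holds for $e_C$ on $\mathcal C$.*

*Proof.* Work in the space of square-integrable functions of $(X,T)$. Let $\mathcal D$ consist of those $h$ that vanish on $\{|X|>R\}$ for some $R$ and satisfy $\mathbb E[h\vec X]=0$.

Suppose that $w$ is orthogonal to $\mathcal D$. On each set $\{|X|\le R\}$ it is orthogonal to the orthogonal complement of the affine functions, so it agrees there with an affine function. For large $R$ that function is unique, and hence does not depend on $R$. Thus $w\in\mathcal A_2$. It follows that $r_T$, which is orthogonal to $\mathcal A_2$, lies in the closure of $\mathcal D$.

Choose $h\in\mathcal D$ with $\mathbb E(r_T-h)^2\le\varepsilon$. The fitted sum of squares of $h$ is $u'M_T^{-1}u$, where $u=\sum_{\mathcal T}h_i\vec X_i=O_P(\sqrt N)$. By (2) it is $O_P(1)$. The fitted sum of squares of $r_T-h$ is at most $\sum_{\mathcal T}(r_{T,i}-h_i)^2$, which has mean at most $\varepsilon N$. Since $\varepsilon$ is arbitrary, the first claim follows. The second follows from (2). ∎

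**Lemma 6.3.** *Fix points $x_1,\dots,x_n$, $n\ge2$, and let $\eta_1,\dots,\eta_n$ be exchangeable. With $0/0=0$,*

$$
\mathbb E\sup_{g\in\mathcal A}\frac{\{\sum_i\eta_ig(x_i)\}^2}{\sum_ig(x_i)^2}\le\mathbb E\Big[\frac{(\sum_i\eta_i)^2}{n}+\frac p{n-1}\sum_i\eta_i^2\Big].
$$

*Proof.* The supremum is the squared length of the projection of $\eta$ on a space spanned by the constant vector and at most $p$ unit vectors orthogonal to it. The constant vector contributes the first term. By exchangeability, each of the others contributes $\mathbb E\sum_i(\eta_i-\bar\eta)^2/(n-1)$. ∎

The next lemma isolates the subjects that can be far from the opposite arm. Its construction is Gaussian elimination with partial pivoting, with the usual growth factor, run while the assignments are revealed one at a time. Let $\mathcal F$ be the $\sigma$-field generated by all the triples $(X_i,T_i,C_i)$, and fix a complement $\mathcal B$ of $\mathcal A_2$ in $\mathcal A$.

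**Lemma 6.4.** *There are a random finite word $W$ of arm labels, and sets of subjects $\mathcal H\subset\mathcal I$ determined by $\mathcal F$ and $W$, such that:*

1. *$|\mathcal I|=O_P(1)$, and with probability tending to one, $\ell_j\le4^q$ for all $j\notin\mathcal H$;*
2. *given $\mathcal F$ and $W$, the labels outside $\mathcal I$ are exchangeable;*
3. *$|\mathcal H|\Rightarrow q+B_1+B_2$, and $|\mathcal H|$ is asymptotically independent of $S_N$.*

*Proof.* Start with $\mathcal B_1=\mathcal B$. At stage $s=1,\dots,q$, choose a nonzero $b_s\in\mathcal B_s$ by a fixed rule. Inspect the labels of the subjects not yet inspected, in decreasing order of $|b_s(X_i)|$ with ties broken by index, until a treated subject $i_s$ appears. Call it a pivot. If $b_s(X_{i_s})\ne0$, put $\mathcal B_{s+1}=\{b\in\mathcal B_s:b(X_{i_s})=0\}$. Otherwise let $\mathcal B_{s+1}$ be any complement of $b_s$ in $\mathcal B_s$.

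We claim that if $b\in\mathcal B_s$ and $|b|\le1$ at the pivots $i_s,\dots,i_q$, then $|b|\le2^{q-s+1}-1$ at every subject left uninspected. This is trivial for $s=q+1$. In general write $b=cb_s+b'$ with $b'\in\mathcal B_{s+1}$. Then $|cb_s|\le1$ at $i_s$, and hence at every subject uninspected after stage $s$. So $|b'|\le2$ at the later pivots, and backward induction gives the bound $1+2(2^{q-s}-1)$, as claimed.

Now suppose that $\sum_{\mathcal T}g(X_i)^2\le1$, and write $g=g_2+b$ with $g_2\in\mathcal A_2$ and $b\in\mathcal B$. By (2) the coefficients of $g_2$ are $O(N^{-1/2})$. Hence $\max_{i\le N}|g_2(X_i)|\le\varepsilon_N=o_P(1)$, uniformly in $g$. At each uninspected subject,

$$
|g|\le\varepsilon_N+(2^q-1)(1+\varepsilon_N).
$$

Thus all uninspected controls have $\ell_j\le4^q$, with probability tending to one.

Make a second pass through the remaining subjects, with the arms exchanged. Let $W$ be the sequence of labels seen in the two passes, and let $\mathcal I$ be the set of subjects inspected. Let $\mathcal H$ be $\mathcal I$ without the $q$ control pivots of the second pass. Those pivots were uninspected in the first pass, so the leverage bound in part 1 holds.

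Each subject to be inspected is determined by $\mathcal F$ and the labels already seen. This gives part 2. It also shows that, given $\mathcal F$, the successive labels are draws without replacement from an urn with $n_T$ and $n_C$ labels of the two kinds. Hence $W$ is independent of $\mathcal F$, and its law converges to the one obtained from Bernoulli($\pi$) labels. In particular the passes terminate with probability tending to one, $|\mathcal I|$ is tight, and $|\mathcal H|$ has the stated limit.

Finally, fix a possible word $w$ of length $k$. Conditioning on $W=w$ leaves the law of $\mathcal F$ unchanged and prescribes the labels of $k$ subjects determined by $\mathcal F$. The conditional assignment can be produced from an unconditioned one by at most $k$ random swaps. These alter $S_N$ by $o_P(1)$. So $S_N$ has the same limit given each $w$, which completes part 3. ∎

**Lemma 6.5.** *Let $A_N$ be an event concerning one subject's triple and an auxiliary independent uniform variable, with $N\mathbb P(A_N)$ bounded. Then $S_N=S_N'+o_P(1)$, where $S_N'$ is independent of the data and labels of the subjects for which $A_N$ occurs.*

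*Proof.* Replace those subjects by fresh draws from the conditional distribution given $A_N^c$, and compute $S_N'$ from the new sample. Its law does not depend on the replaced subjects or on the assignment. Only $O_P(1)$ summands change, each by $o_P(1)$. ∎

### Proof of Theorem 4.1 and Corollary 4.4

Lemma 6.1 bounds $\mathbb E|\mathcal E|$. For a control subject,

$$
|\hat\delta(X_j)|\le|\delta(X_j)|+|e_C(X_j)|+\sqrt{\ell_j}\,\Big\{\sum_{\mathcal T}e_T(X_i)^2\Big\}^{1/2}.
$$

Lemma 6.2 and the corresponding bound for treated subjects give (5).

Put $\eta_i=1$ on $\mathcal C$ and $\eta_i=-n_C/n_T$ on $\mathcal T$, so that $\sum_i\eta_i=0$. Put $\hat g=e_T+(n_T/n_C)e_C$. Each fit has an intercept, so $e_T$ averages to $\bar r_T$ on $\mathcal T$ and $e_C$ averages to $\bar r_C$ on $\mathcal C$. Therefore

$$
\sqrt N(\hat\tau-\tau)=S_N+N^{-1/2}\sum_i\eta_i\hat g(X_i).
\tag{7}
$$

Let $\mathcal U$ be the complement of $\mathcal I$. Lemmas 6.1 and 6.4 give $\sum_{\mathcal U}\ell_j=O_P(1)$, so

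$$
\sum_{\mathcal U}e_T(X_i)^2\le\Big(1+\sum_{\mathcal U}\ell_j\Big)\sum_{\mathcal T}e_T(X_i)^2=o_P(N),
\tag{8}
$$

and likewise for $e_C$.

Apply Lemma 6.3 on $\mathcal U$, conditionally on $\mathcal F$ and $W$. The $\eta_i$ are bounded and $\sum_{\mathcal U}\eta_i=-\sum_{\mathcal I}\eta_i=O_P(1)$, so the supremum in that lemma is $O_P(1)$. By (8), $\mathcal U$ contributes $o_P(1)$ to the last term of (7).

For a control subject, $\eta_j\hat g(X_j)-\hat\delta(X_j)=(N/n_C)e_C(X_j)-\delta(X_j)$. For a treated subject the difference is $-(N/n_T)e_T(X_j)-\delta(X_j)$. Both are $o_P(\sqrt N)$ uniformly in $j$. This proves (3) with $\mathcal I$ in place of $\mathcal E$.

Lemma 6.2 gives $MSE_T\to\mathbb Er_T^2$ and $MSE_C\to\mathbb Er_C^2$. By (8),

$$
\frac1N\sum_i\hat\delta(X_i)^2=\mathbb E\,\delta(X)^2+\sum_{\mathcal I}a_j^2+o_P(1).
\tag{9}
$$

The version of (3) just proved gives $\hat\tau^2=\tau^2+o_P(1+\sum_{\mathcal I}a_j^2)$. Subtracting this from (9) proves (4), again with $\mathcal I$ in place of $\mathcal E$.

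With probability tending to one, the sets $\mathcal I$, $\mathcal H$ and $\mathcal E$ differ only by $O_P(1)$ subjects with $\ell_j\le4^q$. By (5), any of the three sets may be used in (3), (4) and (9). This proves the theorem.

For the corollary, note that

$$
(N-|\mathcal E|)(\tilde\tau-\tau)=N(\hat\tau-\tau)-\sqrt N\sum_{\mathcal E}a_j+|\mathcal E|\tau .
$$

Thus $\sqrt N(\tilde\tau-\tau)=S_N+o_P(1)$, and (9) gives $N\widetilde{SE}^2\to V$. If $X$ has finite variance, then $\max_j\ell_j\le\max_j|\vec X_j|^2/(c_0N)=o_P(1)$, so $\mathcal E$ is empty with probability tending to one. ∎

### Proof of Theorem 4.2

Theorem 4.1 shows that (b) implies (c), and (c) implies (d) and (e). We show that (a) implies (b) and (f), and that (d), (e) and (f) all fail when (a) fails.

**(a) implies (b).** Put $Q_\theta(r)=\mathbb E\min\{(\theta'X/r)^2,1\}$. This function is locally absolutely continuous in $r$, and almost everywhere

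$$
rQ_\theta'(r)=-2r^{-2}\,\mathbb E[(\theta'X)^2;|\theta'X|\le r].
$$

By (F) there are $\kappa,r_0>0$ such that $rQ_\theta'(r)\le-\kappa Q_\theta(r)$ for $r\ge r_0|\theta|$. Consequently

$$
Q_\theta(r)\le r^{-\kappa}Q_\theta(1)\qquad\text{for }r\ge1,\ |\theta|\le1/r_0 .
\tag{10}
$$

Condition on the treated sample, with $M_T\succeq c_0NI$. Put $\ell(x)=\vec x'M_T^{-1}\vec x$ and $D_N=N\int\min(\ell,1)\,dP$. The proof of Lemma 6.1 gives $D_N=O_P(1)$.

Let $g_k(x)=d_k+\theta_k'x$, $k=0,\dots,p$, be the components of $M_T^{-1/2}\vec x$. Then $\ell=\sum_kg_k^2$ and $d_k^2+|\theta_k|^2\le1/(c_0N)$. It follows that $NQ_{\theta_k}(1)\le2D_N+2/c_0$. For large $N$ and all $r\ge1$, a union bound and (10) give

$$
\mathbb P\Big\{\max_{j\in\mathcal C}\ell_j>(p+1)(r+1)^2\ \Big|\ \text{treated sample}\Big\}\le(p+1)\,r^{-\kappa}\,(2D_N+2/c_0).
$$

Exchanging the arms completes (b).

**(a) implies (f).** Let $n_i^*$ be the bootstrap multiplicities, and mark bootstrap quantities with a star. Stochastic orders refer to the joint law of data and resampling.

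With probability tending to one, at least $n_T/2$ treated subjects have $n_i^*>0$. Given the labels and multiplicities, these subjects form an i.i.d. sample, independent of all the others. The argument for (2), Lemma 6.1 and the proof of (b) apply to this split. The other subjects' leverages relative to this sample therefore have sum $O_P(1)$. Hence, uniformly in $g\in\mathcal A$,

$$
\sum_{i\le N}g(X_i)^2\le O_P(1)\sum_{\mathcal T}n_i^*g(X_i)^2 .
$$

Since $\mathbb En_i^*=1$ and $\mathbb En_i^{*2}\le2$, the proof of Lemma 6.2 gives $\sum_{\mathcal T}n_i^*e_T^*(X_i)^2=o_P(N)$. Thus $\sum_{i\le N}e_T^*(X_i)^2=o_P(N)$, and similarly for $e_C^*$.

The variables $n_i^*\eta_i$ are exchangeable given $\mathcal F$ and sum to zero. Lemma 6.3 and the bootstrap version of (7) give $\sqrt N(\hat\tau^*-\tau)=S_N^*+o_P(1)$. With (b), this yields

$$
\sqrt N(\hat\tau^*-\hat\tau)=S_N^*-S_N+o_P(1).
$$

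For i.i.d. variables of finite variance, the centered and scaled bootstrap mean has, conditionally, the same normal limit as the sample mean (Bickel and Freedman 1981, Theorem 2.1). Applying this in each arm proves (f).

**If (a) fails, then (d) and (f) fail.** Take $T=f(X)$ and $C=0$, and put $\Lambda_Nf=\sqrt N(\hat\tau-\tau)$. Realize all the trials on one probability space. Each $\Lambda_N$ is a continuous linear map from $L^2(P)$ to the space of random variables under convergence in probability. The bounded sets of that space are the tight ones.

We use the Banach–Steinhaus theorem in the following form (Rudin 1991, Theorems 2.4 and 2.5). If a family of continuous linear maps between topological vector spaces is bounded at each point of a set of second category, then it is uniformly bounded on every bounded set. It is therefore enough to find $N_m$ and $f_m$, with $\|f_m\|_2=1$, such that $\Lambda_{N_m}f_m$ is not tight.

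Since (F) fails, there are unit vectors $\theta_m$ and $r_m\to\infty$ with $r_m^2\varrho_m/s_m^2\to\infty$, where

$$
\varrho_m=\mathbb P(|\theta_m'X|>r_m)\to0,\qquad s_m^2=\mathbb E[(\theta_m'X)^2;|\theta_m'X|\le r_m].
$$

Put $N_m=\lceil1/\varrho_m\rceil$ and $f_m(x)=s_m^{-1}\theta_m'x\,\mathbf 1\{|\theta_m'x|\le r_m\}$.

With probability tending to $(1-\pi)/e$, exactly one subject $j$ has $|\theta_m'X_j|>r_m$, and that subject is a control. The treated responses are then exactly linear, so $\hat m_T(x)=\theta_m'x/s_m$, and

$$
\Lambda_{N_m}f_m=N_m^{-1/2}\sum_i\{f_m(X_i)-\mathbb Ef_m\}+\frac{\theta_m'X_j}{s_m\sqrt{N_m}} .
$$

The first term has variance at most one. The second exceeds $r_m/(s_m\sqrt{N_m})\to\infty$ in absolute value. Hence $\Lambda_Nf$ is tight only for $f$ in a set of first category, and (d) fails.

For (f), apply the same reasoning to the maps $f\mapsto\sqrt N(\hat\tau^*-\hat\tau)$. On the event above, the resample omits $j$ with probability tending to $1/e$. In that case $\hat\tau^*=\mathbb Ef_m+O_P(N_m^{-1/2})$, so $\sqrt{N_m}\,|\hat\tau^*-\hat\tau|$ diverges. For some fixed $f$, the sequence $\sqrt N(\hat\tau^*-\hat\tau)$ is thus not tight, contrary to (f).

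**If (a) fails, then (e) fails.** Choose $f$ such that $\Lambda_Nf$ is not tight. Then $f$ is not constant, so $V>0$. Since $\hat m_C=0$, Lemma 6.2 gives $\max_{\mathcal T}|a_j|=o_P(1)$. By (3) there are $c>0$, a subsequence, and $L_N\to\infty$ such that, with probability at least $3c$, some stranded control has $|a_j|>L_N$.

Given the treated sample, let $\mu_N$ be the expected number of controls with $\ell(X_j)>1$. Let $\nu_N$ be the expected number that also have $|\hat m_T(X_j)|>L_N\sqrt N$. Then $\mathbb E\min(\nu_N,1)\ge3c$, so $\mathbb P(\nu_N\ge c)\ge2c$. Also $\mu_N\le D_N=O_P(1)$, so $\mathbb P(\mu_N>B)\le c$ for some $B$.

When $\nu_N\ge c$ and $\mu_N\le B$, the conditional probability of exactly one control of the first kind, which is also of the second, is

$$
\nu_N(1-\mu_N/n_C)^{n_C-1}\ge ce^{-B}/2
$$

for large $N$. On this event (6) gives $|t_N|=1+o_P(1)$. Every limit law of $|t_N|$ along the subsequence thus has an atom at one, contrary to (e). ∎

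### Proof of Proposition 4.5

Here $\mathcal A_2$ consists of the constants, and $V>0$. Say that a subject has level $m$ if $\xi=x_m$. With probability tending to one, no subject has a higher level. The numbers of treated and control subjects of level $m$ in the $p$ coordinates converge jointly to $(Y_k,Y_k')_{k\le p}$. By Lemma 6.5 they are asymptotically independent of $G_N$.

Since $x_{m-1}^2/N\to0$, (2) shows that all subjects below level $m$ have $\ell_j\le1$. So does any subject whose covariate vector also occurs in the other arm. None of these subjects is stranded.

Consider a control $j$ of level $m$ in a coordinate $k$ that has no treated subject of level $m$. Let $D_k$ be the treated mean square of that coordinate. The mean square truncated at $x_{m-1}$ has expectation $\sum_{l<m}v_l/p\sim v_{m-1}/p$, and its variance is at most $x_{m-1}^2/n_T$ times that expectation. Thus $D_k=(1+o_P(1))\,v_{m-1}/p$.

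Distinct coordinates of $X$ are never both nonzero, so the $k$th normal equation reads

$$
D_k\hat\beta_{T,k}=\widehat{\operatorname{Cov}}_T(X_k,T)+\bar X_{T,k}\,\bar X_T'\hat\beta_T .
$$

Lemma 6.2 gives $\hat\beta_T=o_P(1)$. Since $\mathbb E\xi<\infty$, the right side tends to $c_1/p$, where $c_1=\mathbb E\xi\cdot\mathbb P(\xi=0)>0$. It follows that

$$
a_j=(c_1+o_P(1))A_m,\qquad A_m=\frac{x_m}{v_{m-1}\sqrt N}\sim\frac{\sqrt{v_m/\lambda}}{v_{m-1}}\to\infty .
$$

With the arms exchanged, $a_j=-\gamma(c_1+o_P(1))A_m+o_P(1)$. By (5), the subjects with diverging $a_j$ are stranded. The first two claims now follow from (3) and (6).

Let $p=\gamma=1$, and suppose that level $m$ occurs only among the controls; the other case is symmetric. The sandwich variance is $\sum_iw_i^2\hat r_i^2$, where the $\hat r_i$ are the fitted residuals. On $\mathcal T$,

$$
w_i=\frac1{n_T}+\frac{(\bar X-\bar X_T)(X_i-\bar X_T)}{SS_T},\qquad SS_T=\sum_{\mathcal T}(X_l-\bar X_T)^2,
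$$

and the control weights are analogous.

We have $\bar X_T-\bar X_C=O_P(x_m/N)$, $SS_T\sim n_Tv_{m-1}$ and $SS_C\ge x_m^2/2$, with probability tending to one. Hence $N\max_i|w_i|=O_P(1+A_mx_{m-1}/\sqrt N)=o_P(A_m)$. As $\sum_i\hat r_i^2\le N$, the sandwich standard error is $o_P(A_m/\sqrt N)$. Meanwhile $|\hat\tau-\tau|\ge(c_1+o_P(1))A_m/\sqrt N$. ∎

### Proof of Theorem 4.3

**(i)** Use (6) with $\mathcal H$ in place of $\mathcal E$, and apply part 3 of Lemma 6.4.

**(ii)** Let $H=q+B_1+B_2$ with $q=p$, the stochastically largest case. Then $\mathbb P(H=k)=O(k^{2p}\bar\pi^k)$. For $0<s<\min\{1/2,\log(1/\bar\pi)\}$, part (i) and Markov's inequality give $\operatorname{err}^*(\alpha)=O(e^{-sz^2})$.

For the lower bound, take $\gamma=1$ and $\lambda=k=\lfloor z^2\rfloor+1$ in Proposition 4.5. Suppose that the larger arm has exactly $k$ subjects of level $m$ and the other has none. Then $|t_N|\to\sqrt k>z$. Therefore

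$$
\operatorname{err}^*(\alpha)\ge\frac{e^{-k}(\bar\pi k)^k}{k!}\ge\frac{\bar\pi^k}{e\sqrt k}.
$$

Also $\operatorname{err}^*(\alpha)\ge\alpha$, by Theorem 4.2. Since $z^2\sim2\log(1/\alpha)$, these bounds give the stated limit. The ratio is therefore unbounded when $\bar\pi>e^{-1/2}$.

Let $\bar F$ be the survival function of $G^2$. It is log-convex because the $\chi^2_1$ density is, so $\bar F(x+y)\ge\bar F(x)\bar F(y)$ for $x,y\ge0$. Hence $\mathbb P(G^2+k>z^2)\le\alpha/\bar F(k)$ for every $k$, and

$$
\operatorname{err}^*(\alpha)\le\alpha\,\mathbb E[1/\bar F(H)].
$$

Since $1/\bar F(k)=O(\sqrt k\,e^{k/2})$, the expectation is finite when $\bar\pi<e^{-1/2}$.

**(iii)** Let $b$ span $\mathcal B$. Using auxiliary randomization at atoms, write $|b(X_i)|=h(U_i)$, with $h$ nonincreasing and the $U_i$ i.i.d. uniform. Renumber the subjects so that $U_1<U_2<\cdots$. Put $b_j=b(X_j)$, $R_j=|b_j/b_1|$ and $\Gamma_j=NU_j$. Let $J$ be the length of the initial run of subjects in the same arm.

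Let $\kappa_T$ and $\kappa_C$ be the coefficients of $b$ in $e_T$ and $e_C$. By Lemma 6.2, the $\mathcal A_2$ components of $e_T$ and $e_C$ are $o_P(\sqrt N)$ uniformly over subjects. So are $\kappa_Tb$ on $\mathcal T$ and $\kappa_Cb$ on $\mathcal C$. Put $\zeta=(\kappa_T-\kappa_C)/\sqrt N$. Both arms occur among the first $J+1$ subjects, so

$$
\max_j|a_j-\zeta b_j|=o_P(1),\qquad\zeta b_{J+1}=o_P(1).
$$

Let $(u_0,\dots,u_J)$ be the unit vector proportional to $(\sqrt V,\zeta b_1,\dots,\zeta b_J)$, and set $u_j=0$ for $j>J$. Since $J$ is tight, (5) and (6) give

$$
t_N=u_0G_N+\sum_{j=1}^Ju_j+o_P(1),\qquad|u_j|=R_j|u_1|\ \ (1\le j\le J),\qquad R_{J+1}u_1=o_P(1).
$$

Pass to a subsequence along which $\mathbb P(|t_N|>z)\to\operatorname{err}(\alpha)$ and all these variables converge jointly in law. Keep the same letters for the limits. Then $(\Gamma_j)$ is a unit-rate Poisson process, and $\mathbb P(J\ge k)=\pi^k+(1-\pi)^k$. By random assignment and Lemma 6.5, applied to $\{U\le L/N\}$ for arbitrarily large $L$, the limits $G$, $J$ and $(\Gamma_j)$ are independent.

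Let $K=\#\{j:R_j>0\}$. If $K>J$, then $u_1=0$ and $t=G$. If $K\le J$, then $u_j=0$ for $j>K$, and $t^2\le G^2+K$.

It remains to find the law of $K$. Pass to a further subsequence along which $h(s'/N)/h(s/N)$ converges for all rationals $0<s<s'$. Let $O$ be the union of the intervals $(s,s')$ for which the limit is positive. Almost surely no $\Gamma_j$ is an endpoint of a component of $O$.

If $\Gamma_1$ and $\Gamma_j$ lie in one component, finitely many overlapping intervals of this kind cover $[\Gamma_1,\Gamma_j]$. Monotonicity of $h$ then gives $R_j>0$. Otherwise, for $j\ge2$, some rational interval inside $(\Gamma_1,\Gamma_j)$ has limiting ratio zero, and $R_j=0$.

Thus $K$ is a function of $(\Gamma_j)$. It equals one if $\Gamma_1\notin O$. Given that $\Gamma_1$ lies in a component of length $\lambda$, it is Poisson($\lambda$) conditioned to be positive, or infinite if $\lambda=\infty$. By independence,

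$$
\mathbb P(|t|\ge z\mid K=k)\le\alpha+\{\pi^k+(1-\pi)^k\}\,\mathbb P(z^2-k<G^2\le z^2).
$$

Averaging over $K$ proves (iii). The cases $\Gamma_1\notin O$ and $K=\infty$ correspond to the limits $\lambda\to0$ and $\lambda\to\infty$. ∎
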